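\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\as}{{\alpha_\ast}}
\newcommand{\xd}{x^\dagger}
\newcommand{\sig}{\bar\sigma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Critical Norm for the Predictive Mean-Square Error Rule with Weakly Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what the regularisation parameter minimising the predictive error guarantees when no noise condition is imposed. The operator $T$ is compact and of infinite rank, and the noise only satisfies $\|(TT^\ast)^pe\|\le\eta$ with $p\in[0,\frac12]$. For Tikhonov regularisation, the rule is of optimal order in the norm $\|(T^\ast T)^s\cdot\|$ for $\frac{1+2p}{6}\le s\le\frac12$, under H\"older source conditions of order at most $\frac12$. For $0\le s<\frac{1+2p}{6}$, its worst-case error is infinite for every nonzero solution and every noise level. For operators whose consecutive singular values are comparable, we characterise the solutions at which the rule converges, also for iterated Tikhonov regularisation, Landweber iteration and the expected predictive error. Finally, we show that regularising the predicted data once more, with the same parameter, yields convergence in the original norm for every solution, without any noise condition.
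\end{abstract}

\section{Introduction}

Consider the equation $Tx=y$, where $T:X\to Y$ is a compact linear operator of infinite rank between real Hilbert spaces, scaled so that $\|T\|=1$. We wish to recover its solution $\xd\in\mathcal N(T)^\perp$ from data $y^\delta=y+e$. The noise is \emph{weakly bounded} (cf.~\cite{egger,weakly,mathe}), that is,
\begin{equation}\label{noise}
\|(TT^\ast)^pe\|\le\eta\qquad\text{for some fixed }p\in[0,\tfrac12].
\end{equation}
The case $p=0$ is the classical one. Given regularised solutions $x_\alpha^\delta$, such as the Tikhonov solutions $(T^\ast T+\alpha I)^{-1}T^\ast y^\delta$, the \emph{predictive mean-square error} (PMS) rule selects a minimiser $\as$ of
\[
\psi(\alpha):=\|Tx_\alpha^\delta-y\|.
\]
This rule uses the exact data and is therefore a benchmark rather than an algorithm. It matters because the predictive error is the quantity which generalised cross-validation and unbiased risk estimation try to minimise \cite{wahba}.

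Whether a parameter that predicts well also reconstructs well has mostly been studied for white noise. Wahba and Wang \cite{wahbawang} and Lukas \cite{lukas} compared the parameters which are optimal for different expected losses. Blanchard, Hoffmann and Rei\ss{} \cite{bhr}, Li and Werner \cite{liwerner}, and Jahn and Kirilin \cite{jahn} transferred bounds for data-driven rules from the prediction norm to the norm of $X$. These results use that the noise is spread evenly over the singular vectors, together with conditions on the singular values.

The work closest to ours is that of Kindermann and Raik \cite{kr}, who analysed the PMS rule for Tikhonov regularisation under \eqref{noise}. They assume a noise condition, namely that \eqref{noise} is nearly sharp on every spectral scale. Their rates come close to the optimal one if $\xd$ satisfies a regularity condition as well. For heuristic rules, some noise condition is unavoidable because of the Bakushinskii veto \cite{veto}. The veto does not, however, apply to a rule which knows $y$. This raises the question: \emph{what does the PMS rule guarantee if nothing but \eqref{noise} is known about the noise?}

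To answer it, we measure the error in the norms
\[
\|x\|_\sigma:=\|(T^\ast T)^{\frac12-\sigma}x\|,\qquad x\in\mathcal N(T)^\perp,\quad 0\le\sigma\le\tfrac12,
\]
which increase from the prediction norm at $\sigma=0$ to the norm of $X$ at $\sigma=\frac12$. For Tikhonov regularisation, there is a sharp transition at
\[
\sigma=\frac{1-p}{3}.
\]
Up to and including this value, the rule is of optimal order for all noise satisfying \eqref{noise} and all $\xd\in\mathcal R((T^\ast T)^\mu)$, $0\le\mu\le\frac12$ (Theorem~\ref{thupper}). Beyond it, the worst-case error is infinite for every $\xd\neq0$ and every $\eta>0$ (Theorem~\ref{thlower}). Neither statement restricts the singular values. For example, let $T$ embed the periodic Sobolev space $H^k$ into $L^2$, and let $p=0$. Then the smoothing spline closest to the true function in $L^2$ always converges in $H^{2k/3}$. Unless the true function is zero, its worst-case error is infinite in every higher Sobolev norm.

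For methods of higher qualification, the threshold depends on the solution. If consecutive singular values are comparable, we characterise the solutions with finite worst-case error (Theorem~\ref{thchar}). For instance, with bounded noise, twice iterated Tikhonov regularisation converges in $X$ if and only if $\xd\in\mathcal R(T^\ast)$.

The divergence has a simple remedy. For Tikhonov regularisation,
\begin{equation}\label{tikhrepair}
\tilde x:=(T^\ast T+\as I)^{-1}T^\ast Tx^\delta_\as
\end{equation}
converges in $X$ for every solution and all noise satisfying \eqref{noise}, with the optimal rate for $\mu\le\frac12$ (Theorem~\ref{threpair}).

Section~\ref{secpms} treats the PMS rule itself. Section~\ref{secvar} treats two variants: the minimisation of the expected predictive error, and the second regularisation step \eqref{tikhrepair}.

\section{The Predictive Mean-Square Error Rule}\label{secpms}

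Let $(\sqrt{\lambda_i},v_i,u_i)$ be a singular system of $T$, with $1=\lambda_1\ge\lambda_2\ge\dots>0$. Components of the data orthogonal to $\mathcal R(T)$ play no role, so we identify data and noise with their coefficient sequences with respect to $\{u_i\}$. A function $f$ of $\lambda$ acts on a sequence $w$ by $(fw)_i=f(\lambda_i)w_i$, and $F_t$ is multiplication by the indicator function of $(0,t]$. Norms of sequences are $\ell^2$-norms and may be infinite. Thus \eqref{noise} reads $\|\lambda^pe\|\le\eta$, and $\|x\|_\sigma=\|\lambda^{-\sigma}Tx\|$.

We define $x^\delta_\alpha,x_\alpha\in\mathcal N(T)^\perp$ by
\[
Tx_\alpha^\delta=\varphi_\alpha y^\delta,\qquad Tx_\alpha=\varphi_\alpha y,\qquad \alpha\in[0,1],
\]
where the filters $\varphi_\alpha:(0,1]\to(0,1]$ are nonincreasing in $\alpha$ and $\varphi_0=1$. For $\alpha=0$, error norms are understood as the corresponding, possibly divergent, series. We write $r_\alpha:=1-\varphi_\alpha$ and assume that
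\begin{equation}\label{filter}
c_0\min\Big\{1,\frac\lambda\alpha\Big\}\le\varphi_\alpha(\lambda)\le C_0\frac\lambda\alpha,\qquad
r_\alpha(\lambda)\le C_0\Big(\frac\alpha\lambda\Big)^m,\qquad \alpha,\lambda\in(0,1],
\end{equation}
with $0<c_0\le1\le C_0$ and a qualification $m\ge1$. Such conditions are standard (cf.~\cite{engl,bhr}). We call $m$ \emph{exact} if $\inf_{0<\alpha\le1}\alpha^{-m}r_\alpha(\lambda)>0$ for each $\lambda$. We also assume that the set of filters is sequentially compact under pointwise convergence. By Fatou's lemma, $\psi$ then has a minimiser $\as\in[0,1]$. The assumptions cover the following methods:
\begin{itemize}
\item $m$-times iterated Tikhonov regularisation, $r_\alpha(\lambda)=(\frac{\alpha}{\lambda+\alpha})^m$, for which $m$ is exact. Tikhonov regularisation is the case $m=1$.
\item Landweber iteration, $r_\alpha(\lambda)=(1-\lambda)^{\lceil1/\alpha\rceil}$, and Showalter's method, $r_\alpha(\lambda)=\exp(-\lambda/\alpha)$, for which every $m$ is admissible.
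\end{itemize}

The object of our study is the worst-case error
\[
\Delta_\sigma(\xd,\eta):=\sup\big\{\|x^\delta_\as-\xd\|_\sigma:\ \|\lambda^pe\|\le\eta,\ \as\text{ minimises }\psi\big\},
\]
and the thresholds will be values of the increasing function
\[
\sig(\kappa):=\frac{(1-p)\kappa}{\kappa+2},\qquad\kappa>0.
\]
We fix $K:=2C_0/c_0\ge2$. Unless stated otherwise, $C$ and $c$ denote positive constants which may change from line to line and depend only on $c_0$, $C_0$ and the exponents involved.

\paragraph{Basic estimates} For $\alpha>0$, it follows from \eqref{filter} that
\begin{equation}\label{standard}
\varphi_\alpha(\lambda)\le C_0(\lambda/\alpha)^\theta\quad(0\le\theta\le1),\qquad
r_\alpha(\lambda)\le C_0(\alpha/\lambda)^\theta\quad(0\le\theta\le m).
\end{equation}
In particular, $\|\varphi_\alpha e\|\le C_0\eta\alpha^{-p}$. Moreover, $\varphi_{Kt}(\lambda)\le\frac{c_0\lambda}{2t}\le\frac12\varphi_t(\lambda)$ for $\lambda\le t\le1/K$, so that
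\begin{equation}\label{half}
\varphi_{Kt}\le\tfrac12\varphi_\alpha\quad\text{and}\quad r_{Kt}\ge\tfrac12\quad\text{on }(0,t],\qquad\text{if }\alpha\le t\le1/K.
\end{equation}

Throughout, we denote the optimal predictive error by
\[
z:=Tx^\delta_\as-y=\varphi_\as e-r_\as y.
\]
For every $a\in(0,1]$, we have
\begin{equation}\label{basic}
\|z\|\le N(a):=\|r_ay\|+\|\varphi_ae\|,\qquad \|r_\as y\|+\|\varphi_\as e\|\le3N(a).
\end{equation}
The first inequality follows from $\psi(\as)\le\psi(a)$. In the second, one of the two terms is at most $N(a)$ by monotonicity, and the other exceeds it by at most $\|z\|$.

Lastly, for any sequence $w$ and any $\theta>0$, $a>0$ and $\alpha\in[0,a]$,
\begin{equation}\label{layer}
\sum_i\frac{w_i^2}{\max\{\lambda_i,\alpha\}^{\theta}}\le\frac{\|w\|^2}{a^{\theta}}+\theta\int_\alpha^a\|F_tw\|^2\frac{\mathrm dt}{t^{\theta+1}},
\end{equation}
as one sees by comparing the coefficients of $w_i^2$.

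\subsection{Optimal Rates up to the Critical Norm}

The size of $z$ alone will not suffice for our purposes. The main step is to compare $\as$ with each larger parameter, which bounds the spectral tails of $z$ on all scales down to $\as$. Comparisons within an ordered family of filters are familiar from the statistical literature \cite{kneip,bhr}. The point of the following one is that the noise enters only through $z$.

\begin{lemma}\label{lemcomp}
Let $b\in(0,1]$, $y':=F_by$, $y'':=y-y'$, and
\[
H_b(\beta):=\langle r_\beta y',y'\rangle+\|z\|\,\|r_\beta y''\|+\|r_\beta y''\|^2.
\]
Then
\begin{alignat}{2}
\big\langle(1-\varphi_\beta/\varphi_\as)z,z\big\rangle&\le6H_b(\beta)&\qquad&\text{for }\as\le\beta\le1,\label{comp1}\\
\|F_tz\|^2&\le12H_b(Kt)&&\text{for }\as\le t\le1/K.\label{comp2}
\end{alignat}
\end{lemma}

\begin{proof}
Put $h:=\varphi_\beta/\varphi_\as$ and $d:=1-h$. Since $\varphi_\beta\le h\le1$, we have $0\le d\le r_\beta$. Furthermore,
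\[
\varphi_\beta y^\delta-y=h(z+y)-y=hz-dy,
\]
so the minimality of $\as$ gives $\|z\|^2\le\|hz-dy\|^2$. Let $D:=\langle dz,z\rangle$, which is finite by \eqref{basic}. Using $d\le1-h^2$, we obtain
\[
D\le\langle(1-h^2)z,z\rangle\le2\sum_id(\lambda_i)|z_i||y_i|+\|dy\|^2.
\]
For $\lambda_i\le b$, we use $2|z_i||y_i|\le\frac12z_i^2+2y_i^2$ and $d^2\le d$. For $\lambda_i>b$, we use the Cauchy--Schwarz inequality. This yields
\[
D\le\tfrac12D+3\langle dy',y'\rangle+2\|z\|\|dy''\|+\|dy''\|^2\le\tfrac12D+3H_b(\beta),
\]
which is \eqref{comp1}. If $\beta=Kt$, then $d\ge\frac12$ on $(0,t]$ by \eqref{half}, and \eqref{comp2} follows.
\end{proof}

On scales below $\as$, we interpolate between the tail bound and \eqref{noise}. This is the origin of the critical exponent.

\begin{lemma}\label{lemtrans}
Let $a\in(0,1]$, $\alpha\in[0,1]$ and $M,\kappa>0$. Suppose that $\|\lambda^pe\|\le Ma^p$ and
\begin{enumerate}
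\item[(a)] $\|r_\alpha y\|+\|\varphi_\alpha e\|\le M$,
\item[(b)] $\|r_\beta y\|\le M(\beta/a)^{\kappa/2}$ for $0<\beta\le a$,
\item[(c)] $\|F_t\varphi_\alpha e\|\le M(t/a)^{\kappa/2}$ for $\alpha\le t\le a/K$.
\end{enumerate}
Then, for $0\le\sigma\le\sig(\kappa)$,
\[
\|\lambda^{-\sigma}r_\alpha y\|+\|\lambda^{-\sigma}\varphi_\alpha e\|\le CMa^{-\sigma}.
\]
\end{lemma}

\begin{proof}
By (a), we may assume $\sigma>0$. Note that $\sigma+p<1$ and $2\sigma<\kappa$. The latter gives
\begin{equation}\label{integral}
\int_0^a(t/a)^\kappa\,t^{-2\sigma-1}\dd t=\frac{a^{-2\sigma}}{\kappa-2\sigma}.
\end{equation}
For $t\le a/K$, it follows from \eqref{half} and (b) that
\[
\|F_tr_\alpha y\|\le\|F_ty\|\le2\|r_{Kt}y\|\le CM(t/a)^{\kappa/2}.
\]
By (a), the resulting bound for $\|F_tr_\alpha y\|$ also holds for $a/K<t\le a$. Hence \eqref{layer}, with lower limit $0$ and $\theta=2\sigma$, and \eqref{integral} give the estimate for $r_\alpha y$.

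Now let $g:=\varphi_\alpha e$. If $\alpha\ge a$, then \eqref{standard} gives $\|\lambda^{-\sigma}g\|\le C_0a^{-\sigma-p}\|\lambda^pe\|\le C_0Ma^{-\sigma}$. Let $\alpha<a$. By (a) and (c), $\|F_tg\|\le CM(t/a)^{\kappa/2}$ for $\alpha\le t\le a$. Therefore, \eqref{layer} and \eqref{integral} yield
\[
\|\lambda^{-\sigma}(I-F_\alpha)g\|\le CMa^{-\sigma},
\]
which completes the proof if $\alpha=0$. If $\alpha>0$, then $\|\lambda^{p-1}g\|\le C_0Ma^p/\alpha$ by \eqref{filter}. H\"older's inequality with $\vartheta:=\sigma/(1-p)$ gives
\[
\|\lambda^{-\sigma}F_\alpha g\|\le\|F_\alpha g\|^{1-\vartheta}\|\lambda^{p-1}g\|^\vartheta
\le CMa^{-\sigma}\Big(\frac\alpha a\Big)^{\frac\kappa2(1-\vartheta)-\vartheta}.
\]
The last exponent is nonnegative exactly when $\vartheta\le\kappa/(\kappa+2)$, that is, when $\sigma\le\sig(\kappa)$.
\end{proof}

We can now derive rates under the source condition
\begin{equation}\label{source}
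\xd=(T^\ast T)^\mu\omega,\qquad\|\omega\|\le\rho,\qquad0\le\mu\le m-\tfrac12.
\end{equation}

\begin{theorem}\label{thupper}
Let $\xd$ satisfy \eqref{source}, let $\kappa:=\min\{m,2\mu+1\}$, and let $\sigma\in[0,\frac12]$ with $\sigma\le\sig(\kappa)$. Then, for $0<\eta\le\rho$,
\begin{equation}\label{rate}
\Delta_\sigma(\xd,\eta)\le C\rho\Big(\frac\eta\rho\Big)^{\frac{2\mu+1-2\sigma}{2\mu+2p+1}}.
\end{equation}
For Tikhonov regularisation, the range is $0\le\sigma\le\frac{1-p}3$, for every $\mu\in[0,\frac12]$.
\end{theorem}

\begin{proof}
Put $\nu:=\mu+\frac12$, so that $\|\lambda^{-\nu}y\|\le\rho$ and $\kappa/2\le\nu\le m$. Let $a:=(\eta/\rho)^{1/(\nu+p)}$ and $M:=\rho a^\nu$. Then $\eta=Ma^p$. By \eqref{standard},
\[
\|r_\beta y\|\le C_0\rho\beta^\nu\le C_0M(\beta/a)^{\kappa/2}\quad(\beta\le a),\qquad N(a)\le2C_0M.
\]
In view of \eqref{basic}, conditions (a) and (b) of Lemma~\ref{lemtrans} hold for $\alpha=\as$, with $CM$ in place of $M$.

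To verify (c), we apply Lemma~\ref{lemcomp} with $b=a$. For $\beta\le a$, \eqref{standard} gives
\[
\langle r_\beta y',y'\rangle\le C_0\rho^2\beta^\kappa a^{2\nu-\kappa}=C_0M^2(\beta/a)^\kappa,\qquad
\|r_\beta y''\|\le C_0\rho\beta^ma^{\nu-m}\le C_0M(\beta/a)^\kappa.
\]
Since $\|z\|\le CM$, we get $H_a(\beta)\le CM^2(\beta/a)^\kappa$. Thus, for $\as\le t\le a/K$,
\[
\|F_t\varphi_\as e\|\le\|F_tz\|+\|r_ty\|\le CM(t/a)^{\kappa/2}.
\]
Lemma~\ref{lemtrans} now bounds the error by $CMa^{-\sigma}=C\rho a^{\nu-\sigma}$, which is \eqref{rate}.
\end{proof}

The order in \eqref{rate} is the best possible, whichever parameter is chosen. Indeed, for $\xd=\rho\lambda_n^\mu v_n$ and $\eta=\rho\lambda_n^{\nu+p}$, the data $y^\delta=0$ are admissible, and they produce the error $\rho\lambda_n^{\nu-\sigma}$.

\subsection{Divergence beyond the Critical Norm}

In this subsection and the next, constants may also depend on $T$ and $\xd$. In lower-bound arguments they may further depend on $\eta$, but never on $n$.

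The noise that defeats the rule has two parts. The first damps the data, which makes any regularisation look harmful. The second is a single rapidly oscillating mode. Given $\eta>0$, choose $\varepsilon\in(0,\frac12]$ with $\varepsilon\|y\|\le\eta/2$, and let
\begin{equation}\label{test}
e^{(n)}:=-\varepsilon y+s_nu_n,\qquad s_n:=\tfrac12\eta\lambda_n^{-p}.
\end{equation}
This noise satisfies \eqref{noise}. With
\[
B(\alpha):=\|(\varepsilon+(1-\varepsilon)r_\alpha)y\|^2,\qquad\zeta(\alpha):=\varphi_\alpha(\lambda_n)s_n,
\]
we have $Tx_\alpha^\delta-y=\zeta(\alpha)u_n-(\varepsilon+(1-\varepsilon)r_\alpha)y$, and therefore
\begin{equation}\label{sandwich}
B(\alpha)-y_n^2\le\psi^2(\alpha)\le B(\alpha)+2\zeta(\alpha)^2+y_n^2.
\end{equation}
Consequently, every minimiser satisfies
\begin{equation}\label{testmin}
B(\as)-B(\beta)\le2\zeta(\beta)^2+2y_n^2\quad(0<\beta\le1),\qquad
\|x^\delta_\as-\xd\|_\sigma\ge\frac{\zeta(\as)-|y_n|}{\lambda_n^\sigma}.
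\end{equation}
We shall also use that $|y_n|\le\lambda_n^{\sigma}\|\xd\|$ for $\sigma\le\frac12$, and that expanding the square gives
\begin{equation}\label{linear}
B(\alpha)-B(\beta)\ge\varepsilon\langle(r_\alpha-r_\beta)y,y\rangle\ge0\qquad(0\le\beta\le\alpha).
\end{equation}

\begin{theorem}\label{thlower}
Let $m$ be exact, $\xd\neq0$, $\eta>0$ and $\sig(m)<\sigma\le\frac12$. Then, for the noise \eqref{test} and all sufficiently large $n$, every minimiser of $\psi$ satisfies
\[
\|x^\delta_\as-\xd\|_\sigma\ge c\lambda_n^{\sig(m)-\sigma}.
\]
In particular, $\Delta_\sigma(\xd,\eta)=\infty$. For Tikhonov regularisation, this applies to all $\sigma\in(\frac{1-p}3,\frac12]$.
\end{theorem}

\begin{proof}
Fix $j$ with $y_j\neq0$, and $c_1>0$ with $r_\alpha(\lambda_j)\ge c_1\alpha^m$ for all $\alpha$. By \eqref{filter}, there is $L\ge1$ such that $r_{\alpha/L}(\lambda_j)\le\frac12c_1\alpha^m$ for all $\alpha$. Then \eqref{linear} gives
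\begin{equation}\label{growth}
B(\alpha)-B(\alpha/L)\ge c\alpha^m.
\end{equation}
We claim that $Z:=\zeta(\as)+|y_n|\ge c\lambda_n^{\sig(m)}$. If $\as\le\lambda_n$, this is clear, since $\zeta(\as)\ge c_0\eta/2$. If $\as>\lambda_n$, then \eqref{filter} gives
\[
\zeta(\as)\ge c\lambda_n^{1-p}/\as,\qquad\zeta(\as/L)\le(C_0L/c_0)\,\zeta(\as).
\]
The second inequality, together with \eqref{testmin} and \eqref{growth}, shows that $\alpha_\ast^m\le CZ^2$. Inserting this into the first, we obtain $Z^{1+2/m}\ge c\lambda_n^{1-p}$, which is the claim. Finally, by \eqref{testmin},
\[
\|x^\delta_\as-\xd\|_\sigma\ge\lambda_n^{-\sigma}(Z-2|y_n|)\ge c\lambda_n^{\sig(m)-\sigma}-2\|\xd\|,
\]
and the first term on the right tends to infinity.
\end{proof}

The divergence is not caused by the endpoints of the parameter interval. Indeed, \eqref{sandwich} shows that $\min\psi^2\to B(0)$ as $n\to\infty$. On the other hand, $\psi^2(0)\ge B(0)+\eta^2/8$ for large $n$, and $\psi^2(1)\to B(1)>B(0)$. Hence $0<\as<1$ for large $n$.

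The same example shows that Theorem~\ref{thupper} cannot be deduced from an oracle inequality for $\psi$. Replace $s_n$ by a fixed $s>0$ which is small compared with $\varepsilon\|y\|$. By \eqref{sandwich}, for large $n$ the value $\alpha=0$ then minimises $\psi$ up to a factor as close to one as we please. Its error is at least $\lambda_n^{-\sigma}(s-|y_n|)$, which is unbounded for every $\sigma>0$.

We also obtain a statement about matrices. The proof of Theorem~\ref{thupper} does not use that the rank is infinite. For Tikhonov regularisation with $p=0$ and an operator of finite rank, the error in $X$ is thus at most the bound \eqref{rate} for $\sigma=\frac13$ multiplied by $\lambda_{\min}^{-1/6}$, the \emph{cube root} of the condition number. The proof of Theorem~\ref{thlower}, applied to the first $n$ components of $T$ and $\xd$, shows that this power cannot be lowered.

\subsection{A Characterisation of Convergence}

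It remains to see whether the restriction $\sigma\le\sig(2\mu+1)$ in Theorem~\ref{thupper} is necessary. We prove a converse result for individual solutions, assuming that
\begin{equation}\label{gap}
\inf_n\lambda_{n+1}/\lambda_n>0.
\end{equation}
This holds, for example, if $\lambda_n\asymp n^{-\gamma}$ or $\lambda_n\asymp \exp(-\gamma n)$.

\begin{theorem}\label{thchar}
Assume \eqref{gap}. Let $\sigma\in(0,\frac12]$ with $\sigma<1-p$, and put $\kappa:=\frac{2\sigma}{1-p-\sigma}$, so that $\sig(\kappa)=\sigma$. Then the following are equivalent:
\begin{enumerate}
\item[(i)] $\Delta_\sigma(\xd,\eta)<\infty$ for some $\eta>0$;
\item[(ii)] $\Delta_\sigma(\xd,\eta)=\mathcal O\big(\eta^{\frac{\sigma}{1-p}}\big)$ as $\eta\to0$;
\item[(iii)] $\langle r_\alpha y,y\rangle=\mathcal O(\alpha^\kappa)$ as $\alpha\to0$.
\end{enumerate}
Condition \eqref{gap} is needed only to deduce (iii) from (i).
\end{theorem}

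\begin{proof}
Suppose that (iii) holds, say $\langle r_\beta y,y\rangle\le\rho^2\beta^\kappa$ on $(0,1]$ with $\rho>0$. For $\eta\le\rho$, let $a:=(\eta/\rho)^{2/(\kappa+2p)}$ and $M:=\rho a^{\kappa/2}$, so that $\eta=Ma^p$. Then
\[
\|r_\beta y\|^2\le\langle r_\beta y,y\rangle=H_1(\beta)\le M^2(\beta/a)^\kappa.
\]
This is condition (b) of Lemma~\ref{lemtrans}. Up to constant factors, (a) follows from \eqref{basic}, and (c) follows from \eqref{comp2} and $\|F_t\varphi_\as e\|\le\|F_tz\|+\|r_ty\|$. Hence $\Delta_\sigma(\xd,\eta)\le C\rho a^{\kappa/2-\sigma}$. Since $\frac{\kappa-2\sigma}{\kappa+2p}=\frac\sigma{1-p}$, we obtain (ii), which clearly implies (i).

Now suppose that (i) holds, and consider the noise \eqref{test} for that value of $\eta$. By \eqref{testmin}, $\zeta(\as)\le C\lambda_n^\sigma$. For large $n$, this excludes $\as\le\lambda_n$, and \eqref{filter} then gives
\[
\as\ge t_n:=c_2\lambda_n^{1-p-\sigma}
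\]
with a fixed $c_2>0$. The sequence $t_n$ is nonincreasing and tends to zero. Given a small $t>0$, choose $n$ with $t_{n+1}<t\le t_n$. By \eqref{gap}, $t\ge ct_n$, and hence $\zeta(t/2)\le C\lambda_n^{1-p}/t_n\le C\lambda_n^\sigma$. As $B$ is nondecreasing, \eqref{testmin} yields
\[
B(t)-B(t/2)\le B(\as)-B(t/2)\le C\lambda_n^{2\sigma}\le Ct_n^\kappa\le Ct^\kappa.
\]
The function $B$ does not depend on $n$, and $B(t)\to B(0)$ as $t\to0$. Summing the last estimate over $t,t/2,t/4,\dots$ and using \eqref{linear}, we arrive at $\varepsilon\langle r_ty,y\rangle\le B(t)-B(0)\le Ct^\kappa$.
\end{proof}

Slow convergence in the worst case is therefore impossible: either the rate in (ii) holds, or the error is infinite at every noise level. Condition (iii) can be translated into smoothness of $\xd$ in the manner of the classical converse results \cite{neubauer}.

\begin{corollary}\label{corchar}
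Assume \eqref{gap}.
\begin{enumerate}
\item[(a)] If $\mu\ge0$ and $\sig(2\mu+1)<\sigma\le\frac12$, then there is $\xd\in\mathcal R((T^\ast T)^\mu)$ with $\Delta_\sigma(\xd,\eta)=\infty$ for all $\eta>0$.
\item[(b)] Let $p=0$. For twice iterated Tikhonov regularisation, $\Delta_{1/2}(\xd,\eta)\to0$ as $\eta\to0$ if and only if $\xd\in\mathcal R(T^\ast)$. For methods with $m>2$, including Landweber iteration, this convergence holds if and only if $\sum_{\lambda_i\le t}\langle\xd,v_i\rangle^2=\mathcal O(t)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{half}, condition (iii) implies $\|F_ty\|^2=\mathcal O(t^\kappa)$. If $\kappa<m$, the converse follows from $r_\alpha(\lambda)\le C_0\alpha^m\max\{\lambda,\alpha\}^{-m}$ and \eqref{layer} with $\theta=m$ and $a=1$.

(a) Since the norms increase with $\sigma$, we may assume $\sigma<1-p$. The exponent in Theorem~\ref{thchar} satisfies $\kappa>2\mu+1$. Choose $\theta>0$ with $2\mu+1+2\theta<\kappa$, and a subsequence with $\sum_k\lambda_{n_k}^{2\theta}<\infty$. Then $\xd:=\sum_k\lambda_{n_k}^{\mu+\theta}v_{n_k}$ violates $\|F_ty\|^2=\mathcal O(t^\kappa)$.

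(b) Here $\kappa=2$. For twice iterated Tikhonov regularisation, $\alpha^{-2}\langle r_\alpha y,y\rangle$ increases to $\|\lambda^{-1}y\|^2$ as $\alpha\to0$, and this limit is finite exactly when $\xd\in\mathcal R(T^\ast)$. For $m>2$, condition (iii) means $\|F_ty\|^2=\mathcal O(t^2)$. This follows at once from $\|\lambda^{-1/2}F_ty\|^2=\mathcal O(t)$. Conversely, it implies the latter by \eqref{layer} with $w=F_ty$, $\theta=1$, $a=t$ and $\alpha=0$.
\end{proof}

By Theorem~\ref{thlower} and Corollary~\ref{corchar}(a), the range of norms in Theorem~\ref{thupper} is sharp under \eqref{gap} for all the methods listed above, where we take $m\ge2\mu+1$ for the Landweber and Showalter methods. This range contains the norm of $X$ precisely when
\[
p<\tfrac12\qquad\text{and}\qquad\min\{m,2\mu+1\}\ge\frac2{1-2p}.
\]

\section{Averaging and Repeated Regularisation}\label{secvar}

We now examine two possible remedies for the divergence. The first only moves the threshold, whereas the second removes it.

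\subsection{The Expected Predictive Error}

The noise \eqref{test} is aligned with the exact data. One may therefore ask what happens in the statistical setting \cite{wahba,lukas}, where the noise is centred and the expected loss is minimised. Let $e$ be a random sequence with $\E e_i=0$ and $\E\|\lambda^pe\|^2\le\eta^2$, with otherwise arbitrary covariance, and let $\as$ be a (nonrandom) minimiser of $\E\psi^2$. Denote by $\Delta^{\E}_\sigma(\xd,\eta)$ the supremum of $(\E\|x^\delta_\as-\xd\|_\sigma^2)^{1/2}$ over all such $e$ and $\as$.

\begin{theorem}\label{thexp}
With $\Delta^{\E}_\sigma$ in place of $\Delta_\sigma$, the following hold.
\begin{enumerate}
\item[(a)] Theorem~\ref{thupper} is valid with $\kappa=2\mu+1$.
\item[(b)] If $m$ is exact and $\sig(2m)<\sigma\le\frac12$, then $\Delta_\sigma^{\E}(\xd,\eta)=\infty$ for all $\xd\neq0$ and $\eta>0$.
\item[(c)] Theorem~\ref{thchar} is valid with (iii) replaced by $\|r_\alpha y\|^2=\mathcal O(\alpha^\kappa)$.
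\end{enumerate}
\end{theorem}

\begin{proof}
Put $\bar e_i:=(\E e_i^2)^{1/2}$. Then $\|\lambda^p\bar e\|\le\eta$ and
\[
\E\|x_\alpha^\delta-\xd\|_\sigma^2=\|\lambda^{-\sigma}r_\alpha y\|^2+\|\lambda^{-\sigma}\varphi_\alpha\bar e\|^2.
\]
For $\as\le t\le1/K$, \eqref{half} and minimality give
\begin{equation}\label{compexp}
\tfrac34\|F_t\varphi_\as\bar e\|^2\le\|\varphi_\as\bar e\|^2-\|\varphi_{Kt}\bar e\|^2\le\|r_{Kt}y\|^2.
\end{equation}
Suppose that $\|r_\beta y\|\le C\rho\beta^{\kappa/2}$ on $(0,1]$, and define $a$ and $M$ as in the proof of Theorem~\ref{thchar}. Then $\E\psi^2(\as)\le\E\psi^2(a)\le CM^2$. Together with \eqref{compexp}, this verifies the assumptions of Lemma~\ref{lemtrans} for $\bar e$, with $CM$ in place of $M$. Thus $\Delta_\sigma^{\E}\le C\rho a^{\kappa/2-\sigma}$ for $\sigma\le\sig(\kappa)$, which proves (a) and the sufficiency in (c).

For the lower bounds, let $e=\pm s_nu_n$, each sign having probability $\frac12$. Then $\E\psi^2=B+\zeta^2$, where now $B(\alpha):=\|r_\alpha y\|^2$. Hence \eqref{testmin} holds for the root mean-square error. With the same $j$ and $L$ as before, \eqref{growth} becomes $B(\alpha)-B(\alpha/L)\ge\frac34c_1^2y_j^2\alpha^{2m}$. The rest of the proof of Theorem~\ref{thlower}, with $2m$ in place of $m$, gives (b). Likewise, the second part of the proof of Theorem~\ref{thchar} gives $\|r_ty\|^2=B(t)-B(0)\le Ct^\kappa$, which is the necessity in (c).
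\end{proof}

For Tikhonov regularisation and $0\neq\xd\in\mathcal R(T^\ast)$, averaging thus raises the threshold from $\frac{1-p}3$ to $\frac{1-p}2$. This reaches the norm of $X$ for $p=0$, but for no $p>0$.

\subsection{A Second Regularisation Step}

We return to deterministic noise and a minimiser $\as$ of $\psi$. Lemma~\ref{lemcomp} controls the error on the scales above $\as$, so it is natural to damp the remaining scales once more. We do this by applying the method, with the same parameter, to the predicted data $Tx_\as^\delta$. The result $\tilde x\in\mathcal N(T)^\perp$ is given by
\[
T\tilde x=\varphi_\as^2y^\delta,
\]
which is \eqref{tikhrepair} for Tikhonov regularisation. Smoothing the data before inverting them is a known device (cf.~\cite{klann}). What we show is that the parameter which is best for the smoothing step is also suitable for the inversion step, whatever the noise.

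\begin{theorem}\label{threpair}
Consider Tikhonov regularisation, or any of our methods with $m>1$. For $a\in(0,1]$, let
\[
\Lambda(a):=\Big(\sum_i\min\{1,a/\lambda_i\}^{2m-1}\langle\xd,v_i\rangle^2\Big)^{1/2}+\frac{\|T(x_a^\delta-x_a)\|}{\sqrt a}.
\]
Then, for every $\xd$ and all noise satisfying \eqref{noise},
\begin{equation}\label{oracle}
\|\tilde x-\xd\|+\|x_\as-\xd\|\le C\inf_{0<a\le1}\Lambda(a).
\end{equation}
In particular, $\tilde x\to\xd$ in $X$ as $\eta\to0$, uniformly in the noise. Under \eqref{source} and for $\eta\le\rho$,
\begin{equation}\label{fullrate}
\|\tilde x-\xd\|\le C\rho\Big(\frac\eta\rho\Big)^{\frac{2\mu}{2\mu+2p+1}}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $a$, write $\Lambda=\Lambda(a)$, and split $y=y'+y''$ at $b=a$. By \eqref{filter},
\[
\|\lambda^{-1/2}y'\|\le\Lambda,\qquad\|r_\beta y''\|\le C_0(\beta/a)^m\sqrt a\,\Lambda,\qquad N(a)\le C\sqrt a\,\Lambda.
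\]
Together with \eqref{basic}, this gives
\begin{equation}\label{Hbound}
H_a(\beta)\le\langle r_\beta y',y'\rangle+Ca\Lambda^2(\beta/a)^m\qquad(0<\beta\le a)
\end{equation}
and
\[
\|x_\as-\xd\|=\|\lambda^{-1/2}r_\as y\|\le\|\lambda^{-1/2}y'\|+a^{-1/2}\|r_\as y\|\le C\Lambda.
\]
We have $T\tilde x-y=\varphi_\as z-r_\as y$ and $\varphi_\as(\lambda)^2/\lambda\le C_0/\max\{\lambda,\as\}$. For \eqref{oracle}, it therefore suffices to show that
\[
S:=\sum_i\frac{z_i^2}{\max\{\lambda_i,\as\}}\le C\Lambda^2.
\]
If $\as\ge a/K$, then $S\le K\|z\|^2/a\le C\Lambda^2$. So let $\as<a/K$.

If $m>1$, then \eqref{layer} on $[\as,a/K]$ with $\theta=1$ and \eqref{comp2} give
\[
S\le\frac Ka\|z\|^2+12K\int_0^aH_a(\beta)\frac{\mathrm d\beta}{\beta^2}.
\]
This is at most $C\Lambda^2$ by \eqref{Hbound}, because
\[
\int_0^ar_\beta(\lambda)\frac{\mathrm d\beta}{\beta^2}\le C_0\int_0^\infty\min\Big\{1,\frac\beta\lambda\Big\}^m\frac{\mathrm d\beta}{\beta^2}=\frac{C_0m}{(m-1)\lambda},\qquad
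\int_0^aa\Big(\frac\beta a\Big)^m\frac{\mathrm d\beta}{\beta^2}=\frac1{m-1}.
\]

For Tikhonov regularisation, we use \eqref{comp1} instead. If $2\as<\beta\le a$, then
\[
1-\frac{\varphi_\beta(\lambda)}{\varphi_\as(\lambda)}=\frac{\beta-\as}{\lambda+\beta}\ge\frac{\beta}{2(\lambda+\beta)},
\]
while $r_\beta(\lambda)\le\beta/\lambda$ and \eqref{Hbound} give $H_a(\beta)\le C\beta\Lambda^2$. Hence $\sum_iz_i^2/(\lambda_i+\beta)\le C\Lambda^2$. We let $\beta\downarrow2\as$ and use $\lambda+2\as\le3\max\{\lambda,\as\}$ to conclude that $S\le C\Lambda^2$.

Finally, the first term of $\Lambda(a)$ tends to zero as $a\to0$ by dominated convergence, and it is at most $\rho a^\mu$ under \eqref{source}. The second term is at most $C_0\eta a^{-p-1/2}$. This proves convergence, and the choice $a=(\eta/\rho)^{2/(2\mu+2p+1)}$ gives \eqref{fullrate}.
\end{proof}

If $\as=0$, then $z=e$ and \eqref{oracle} shows that $\|\lambda^{-1/2}e\|<\infty$. Thus the PMS rule selects a positive parameter whenever $e\notin\mathcal R(T)$, even if the noise is bounded. This corrects the remark in \cite[Section~3.1]{kr} that bounded noise leads to $\as=0$.

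Theorem~\ref{threpair} also provides a condition under which the second step may be omitted.

\begin{corollary}\label{cornoise}
Consider Tikhonov regularisation, and suppose that the noise satisfies \eqref{noise} and
\begin{equation}\label{reverse}
\sum_{\lambda_i<\alpha}\lambda_ie_i^2\le C_1\alpha^2\sum_{\lambda_i\ge\alpha}\frac{e_i^2}{\lambda_i}\qquad\text{for all }\alpha\in(0,1].
\end{equation}
Then the conclusions of Theorem~\ref{threpair} hold for $x_\as^\delta$ in place of $\tilde x$, with constants depending also on $C_1$.
\end{corollary}

\begin{proof}
If $\as=0$, then $x_\as^\delta=\tilde x$. Otherwise, we use \eqref{reverse} and the fact that $\varphi_\as\ge\frac12$ on $[\as,1]$ to obtain
\[
\|x_\as^\delta-x_\as\|^2\le(C_1+1)\sum_{\lambda_i\ge\as}\frac{e_i^2}{\lambda_i}\le16(C_1+1)\|\lambda^{-1/2}\varphi_\as^2e\|^2.
\]
Since $\varphi_\as^2e=(T\tilde x-y)+(1-\varphi_\as^2)y$ and $1-\varphi_\as^2\le2r_\as$, the last norm is at most $\|\tilde x-\xd\|+2\|x_\as-\xd\|$. Now apply \eqref{oracle}.
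\end{proof}

Condition \eqref{reverse} is the noise condition of the quasi-optimality rule \cite{kn,kr} with the inequality reversed. It holds in the model example of \cite{kr}, where $\lambda_i=i^{-\gamma}$ and $e_i^2=\tau i^{-\theta}$ with $\theta+2p\gamma>1$. Indeed, $\theta+\gamma>1$ in this case, and both sides of \eqref{reverse} are comparable to $\tau n^{1-\gamma-\theta}$, where $n$ is the number of eigenvalues $\lambda_i\ge\alpha$. For this example and $\mu\le\frac12$, the PMS rule therefore attains the optimal rate itself, without the loss in the exponent or the regularity condition on $\xd$ that appear in \cite{kr}.

\section{Conclusion}

Without a noise condition, the Tikhonov parameter that is best for prediction controls the error in $\|\cdot\|_\sigma$ exactly for $\sigma\le\frac{1-p}3$, whichever nonzero solution is sought. For the other methods considered, the critical exponent under the source condition \eqref{source} is $(1-p)\kappa/(\kappa+2)$ with $\kappa=\min\{m,2\mu+1\}$, and it is sharp when consecutive singular values are comparable. One further regularisation step with the same parameter gives convergence in $X$ for every solution, and the optimal rate under \eqref{source}.

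These results concern the exact minimiser of the predictive error and make no claim about data-driven approximations to it. They do show that the target of such approximations can itself be unstable, both for deterministic noise and for centred noise with unrestricted covariance.

\end{document}
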